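\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Optimal quantization for two infinite discrete distributions]{Optimal quantization for two infinite discrete distributions: a short proof for all $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cabasag, Huq, Mendoza and Roychowdhury determined the optimal sets of $n$-means, for squared error and $n\leq 300$, of the distribution that gives mass $2^{-k}$ to the point $1/k$. They asked whether the pattern they found continues. We give a short, self-contained proof of their theorem which works for every $n$, and so answers the question affirmatively. The proof is a telescoping estimate, valid whenever the masses $2^{-k}$ sit on a strictly monotone sequence with nonincreasing gaps. It therefore also proves their second theorem, in which the mass $2^{-k}$ sits at $k$.
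\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many representative points while losing as little accuracy as possible. The problem arises in signal processing, data compression and cluster analysis; see \cite{GN} for a survey and \cite{GL} for the mathematical theory.

Let $P$ be a Borel probability measure on $\R$ with finite second moment. The \emph{distortion error} of a finite nonempty set $\alpha\subset\R$ and the \emph{$n$th quantization error} of $P$ are
\[
V(P;\alpha):=\int\min_{a\in\alpha}(x-a)^2\,dP(x),\qquad
V_n:=\inf\{V(P;\alpha): 1\leq \operatorname{card}(\alpha)\leq n\}.
\]
A set of at most $n$ points with distortion error $V_n$ is an \emph{optimal set of $n$-means}.

Cabasag, Huq, Mendoza and Roychowdhury \cite{CHMR} gave two theorems about such sets. The first \cite[Theorem~4.8]{CHMR} describes them for $P=\sum_{k\geq1}2^{-k}\delta_{1/k}$ and $n\leq300$. Its proof excludes competing Voronoi regions numerically, one value of $n$ at a time. The values $n\leq 6$ and $n=300$ are treated individually, the last by comparing numbers of size $10^{-100}$, and the others are left to similar computations. The question for general $n$ is posed in \cite[Open~4.9]{CHMR}. The second theorem \cite[Theorem~4.14]{CHMR} treats $P=\sum_{k\geq1}2^{-k}\delta_k$ for all $n\geq4$, by an induction followed by a separate case analysis.

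Among later papers, \cite{GMRSV} applies that case analysis after permuting finitely many masses, \cite{DRV} treats a discrete distribution whose gaps decrease geometrically, and \cite{TBKPR} studies a constrained problem for the first distribution with $n\leq 2000$. We know of no other proof of the first theorem, and of no earlier answer to the question.

We prove both theorems, for all $n$, by one argument. The sets to be proved optimal and the notation $Av$, $Er$ come from \cite{CHMR}, as does the use of the error of two adjacent atoms as a lower bound. We also use two classical tools, and include their proofs. One is the reduction to partitions into consecutive blocks, as in Fisher \cite{F}. The other is the formula for the cost of adding a point to a cluster, which underlies the methods of Ward \cite{W} and Hartigan \cite{H, TV}. What we add is the telescoping bound \eqref{eq:main}, which handles all competing partitions at once.

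\subsection{Delineation}
Section~\ref{sec:prelim} sets up the notation and the two classical tools. In Section~\ref{sec:gaps} we find all optimal sets when the masses are $2^{-k}$ and the atoms form a strictly monotone sequence with nonincreasing gaps. In Section~\ref{sec:two} we read off the two theorems.

\section{Basic Preliminaries}\label{sec:prelim}

Throughout, $\N=\{1,2,\dots\}$ and
\[
P=\sum_{k=1}^\infty 2^{-k}\delta_{x_k},
\]
where $(x_k)$ is a strictly monotone real sequence whose gaps $d_k:=|x_k-x_{k-1}|$ satisfy
\[
d_2\geq d_3\geq d_4\geq\cdots.
\]
The second moment is finite because $|x_k|\leq |x_1|+kd_2$. For a nonempty set $B\subset\N$ of indices put
\[
m(B):=\sum_{i\in B}2^{-i},\quad
Av(B):=\frac1{m(B)}\sum_{i\in B}2^{-i}x_i,\quad
Er(B):=\sum_{i\in B}2^{-i}\big(x_i-Av(B)\big)^2.
\]
Expanding the square gives, for $a\in\R$,
\begin{equation}\label{eq:var}
\sum_{i\in B}2^{-i}(x_i-a)^2=Er(B)+m(B)\big(a-Av(B)\big)^2.
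\end{equation}
In particular, $\{Av(\N)\}$ is the only optimal set of one-mean, and $V_1=Er(\N)$. If $k\notin B$, then adding $2^{-k}(x_k-a)^2$ to both sides and minimizing over $a$ gives
\begin{equation}\label{eq:add}
Er(B\cup\{k\})-Er(B)=2^{-k}\,\frac{m(B)}{m(B)+2^{-k}}\,\big(x_k-Av(B)\big)^2.
\end{equation}

A \emph{block} is a nonempty interval $[j,k]$ or $[j,\infty)$ of $\N$. An \emph{$n$-partition} is a partition of $\N$ into $n$ blocks, so its last block is infinite and the others are finite. Its \emph{cost} is the sum of $Er(B)$ over its blocks $B$, and its \emph{means} are the points $Av(B)$.

\begin{prop}\label{prop:blocks}
$V_n$ is the infimum of the costs of the $n$-partitions. The optimal sets of $n$-means are exactly the sets of means of the $n$-partitions of cost $V_n$.
\end{prop}

\begin{proof}
The set of means of a partition has distortion error at most the cost of the partition. Conversely, let $\alpha$ have at most $n$ points, and assign each $x_k$ to its nearest point of $\alpha$, taking the smaller one in a tie. This divides $\N$ into at most $n$ blocks, of total cost at most $V(P;\alpha)$ by \eqref{eq:var}. As long as there are fewer than $n$ blocks, split off the first index of the infinite block; by \eqref{eq:add} this strictly lowers the cost. We obtain an $n$-partition of cost at most $V(P;\alpha)$. If equality holds, then no splitting took place, and \eqref{eq:var} shows that $\alpha$ is its set of means. Both assertions follow.
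\end{proof}

\section{Optimal quantization for supports with nonincreasing gaps}\label{sec:gaps}

For $k\geq2$ define
\[
p_k:=Er[k-1,k],\qquad t_k:=Er[k,\infty)-Er[k+1,\infty),\qquad
\rho_k:=\sum_{j=0}^\infty 2^{-j}\,\frac{d_{k+1+j}}{d_k}.
\]
Thus $p_k$ is the cost of pairing $x_k$ with its predecessor, and $t_k$ is the cost of joining it to the tail that follows it. The indices from $k+1+j$ onward carry the fraction $2^{-j}$ of the mass of $[k+1,\infty)$, so
\begin{equation}\label{eq:rho}
|x_k-Av[k+1,\infty)|=\sum_{j=0}^\infty2^{-j}d_{k+1+j}=\rho_kd_k.
\end{equation}
Hence \eqref{eq:add} gives
\begin{equation}\label{eq:pt}
p_k=\tfrac23\,2^{-k}d_k^2,\qquad t_k=\tfrac12\,2^{-k}\rho_k^2d_k^2=\tfrac34\rho_k^2\,p_k.
\end{equation}

\begin{lemma}\label{lem}
Let $k\geq2$. Then:

$(i)$ $p_{k+1}\leq\frac12p_k$, with equality if and only if $d_k=d_{k+1}$;

$(ii)$ $t_k\leq3p_k$, with equality if and only if $d_k=d_{k+1}=d_{k+2}=\cdots$;

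$(iii)$ $Er[j,k]-Er[j,k-1]>3p_k$ whenever $1\leq j\leq k-2$.
\end{lemma}

\begin{proof}
Parts $(i)$ and $(ii)$ follow from \eqref{eq:pt}, since the gaps do not increase and therefore $\rho_k\leq\sum_{j\geq0}2^{-j}=2$. For $(iii)$, the block $B=[j,k-1]$ has $m(B)\geq6\cdot2^{-k}$. At most a third of this mass is at $x_{k-1}$, at distance $d_k$ from $x_k$. The rest lies on the same side of $x_k$, at distance at least $2d_k$. So $|x_k-Av(B)|\geq\frac53d_k$, and by \eqref{eq:add} the difference in $(iii)$ is at least $\frac67\cdot\frac{25}9\cdot2^{-k}d_k^2=\frac{25}7p_k$.
\end{proof}

In what follows, a list $x_1,\dots,x_0$ is empty.

\begin{prop}\label{prop:main}
Let $P$ be as in Section~\ref{sec:prelim}, and let $n\geq2$. Then $V_n$ equals
\[
U_n:=\min\{p_n,t_n\}+Er[n+1,\infty).
\]
The optimal sets of $n$-means are exactly those of the following sets whose condition holds:

$(a)$ $\{x_1,\dots,x_{n-1},Av[n,\infty)\}$, if $\rho_n\leq2/\sqrt3$;

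$(b)$ $\{x_1,\dots,x_{n-2},Av[n-1,n],Av[n+1,\infty)\}$, if $\rho_n\geq2/\sqrt3$;

$(c)$ $\{x_1,\dots,x_{n-3},Av[n-2,n-1],Av[n,n+1],Av[n+2,\infty)\}$, if $n\geq3$ and $d_{n-1}=d_n=d_{n+1}=\cdots$.
\end{prop}

\begin{proof}
The partitions with means $(a)$ and $(b)$ cost $t_n+Er[n+1,\infty)$ and $p_n+Er[n+1,\infty)$. The smaller cost is $U_n$, and by \eqref{eq:pt} the stated conditions tell which of the two attains it. By Lemma~\ref{lem}$(i)$ and $(ii)$, for $k\geq2$,
\begin{equation}\label{eq:step}
U_{k+1}-U_{k+2}=\min\{p_{k+1},t_{k+1}\}+\max\{t_{k+2}-p_{k+2},0\}\leq p_{k+1}+2p_{k+2}\leq p_k.
\end{equation}
Now take any $n$-partition, and let its last two blocks be $[r,\ell]$ and $[\ell+1,\infty)$. Note that $r\geq n-1$.

\emph{The last two blocks cost at least $U_{r+1}$.} If $\ell\geq r+2$, moving $\ell$ into the infinite block saves more than $3p_\ell$ and adds $t_\ell\leq3p_\ell$, so it strictly lowers the cost. This leaves $\ell=r$ and $\ell=r+1$, and the smaller of these two costs is $U_{r+1}$.

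\emph{The other blocks cost at least $\sum_{k=n-1}^{r-1}p_k$.} These $n-2$ blocks cover the indices below $r$, so exactly $r-n+1$ of those indices do not begin a block. Build each block by adding its indices in increasing order. Each such index $k$ adds $p_k$ if it is second in its block, and more than $p_k$ otherwise, by Lemma~\ref{lem}$(iii)$. Since $p_k$ strictly decreases, the sum of these $p_k$ is least exactly when the indices are $n-1,\dots,r-1$.

Adding the two bounds and using \eqref{eq:step}, we find that the partition has cost at least
\begin{equation}\label{eq:main}
\sum_{k=n-1}^{r-1}p_k+U_{r+1}\ \geq\ \sum_{k=n-1}^{r-1}(U_{k+1}-U_{k+2})+U_{r+1}=U_n.
\end{equation}
(The sums are empty if $r=n-1$, as always happens for $n=2$.) By Proposition~\ref{prop:blocks}, $V_n=U_n$.

It remains to see when the cost equals $U_n$. In that case the above shows that no finite block has more than two indices, and that none of $n-1,\dots,r-1$ begins a block. Hence $r\leq n$. If $r=n-1$, we have the partition of $(a)$ or $(b)$. If $r=n$, the first blocks are singletons followed by $[n-2,n-1]$. The cost is then $U_n$ precisely when equality holds throughout \eqref{eq:step} for $k=n-1$ and the last two blocks cost $U_{n+1}$. By Lemma~\ref{lem}$(i)$ and $(ii)$, the first requirement means $d_{n-1}=d_n=\cdots$. Then $p_{n+1}<t_{n+1}$, so the second means $\ell=n+1$. This is $(c)$.
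\end{proof}

\section{Optimal quantization for the two infinite discrete distributions}\label{sec:two}

\subsection{The distribution on $\{\frac1k:k\in\N\}$}
The next theorem contains \cite[Theorem~4.8]{CHMR} and settles \cite[Open~4.9]{CHMR}.

\begin{theorem}\label{thm:recip}
Let $P=\sum_{k\geq1}2^{-k}\delta_{1/k}$. For each $n\in\N$ there is exactly one optimal set of $n$-means. For $1\leq n\leq5$ it is
\[
\{\tfrac1k:1\leq k\leq n-1\}\cup\{Av[n,\infty)\},
\]
and $V_n=Er[n,\infty)$. For every $n\geq6$ it is
\[
\{\tfrac1k:1\leq k\leq n-2\}\cup\{Av[n-1,n],\,Av[n+1,\infty)\},
\]
and $V_n=Er[n-1,n]+Er[n+1,\infty)$.
\end{theorem}

\begin{proof}
The gaps $d_k=\frac1{k(k-1)}$ decrease, and the case $n=1$ follows from \eqref{eq:var}. For $n\geq2$,
\[
\rho_n=\sum_{j=0}^\infty2^{-j}\cdot\frac{n-1}{n+j}\cdot\frac n{n+j+1}
\]
increases with $n$, because each fraction does. By \eqref{eq:rho},
\[
\rho_n=n(n-1)\bigg(\frac1n-2^n\Big(\log2-\sum_{k=1}^n\frac1{k2^k}\Big)\bigg).
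\]
The finite sum is $\frac{661}{960}$ for $n=5$ and $\frac{1327}{1920}$ for $n=6$. As $0.693147<\log2<0.693148$, we get
\[
\rho_5=\tfrac{1334}3-640\log2<1.06<\tfrac2{\sqrt3}<1.155<1332-1920\log2=\rho_6.
\]
So in Proposition~\ref{prop:main}, condition $(a)$ holds exactly for $n\leq5$ and condition $(b)$ exactly for $n\geq6$. Condition $(c)$ never holds, since the gaps decrease strictly.
\end{proof}

\subsection{The distribution on $\N$}
The next theorem is \cite[Theorem~4.14]{CHMR}, together with the cases $n=2,3$ that are proved separately there.

\begin{theorem}\label{thm:nat}
Let $P=\sum_{k\geq1}2^{-k}\delta_k$ and $n\geq2$. Then $V_n=2^{3-n}/3$. The optimal sets of $n$-means are
\[
\{1,\dots,n-2,\,Av[n-1,n],\,Av[n+1,\infty)\}
\]
and, if $n\geq3$,
\[
\{1,\dots,n-3,\,Av[n-2,n-1],\,Av[n,n+1],\,Av[n+2,\infty)\},
\]
and there are no others.
\end{theorem}

\begin{proof}
All gaps equal $1$, so $\rho_n=2$ and Proposition~\ref{prop:main} gives exactly these sets. The tail $[n+1,\infty)$ has mass $2^{-n}$, and its conditional distribution is a translate of $P$, which has variance $2$. Hence $V_n=p_n+Er[n+1,\infty)=(\frac23+2)2^{-n}=2^{3-n}/3$.
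\end{proof}

\section{Conclusion}

For masses $2^{-k}$ on a strictly monotone sequence with nonincreasing gaps, and $n\geq2$, the bound \eqref{eq:main} reduces the search for an optimal set of $n$-means to one choice: whether $x_n$ joins its predecessor or the tail. The choice is made by comparing $\rho_n$ with $2/\sqrt3$. For the reciprocals, $\rho_n$ increases and passes this value between $n=5$ and $n=6$. This explains the change of pattern observed in \cite{CHMR}, and shows that no further change occurs.

\end{document}
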